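# A Short Convergence Proof for the Block Count Sketch Kaczmarz Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Wang and Zhang for the block count sketch Kaczmarz (BCSK) algorithm. It applies to consistent systems of full column rank $n$ whenever the sketch distorts the column space by at most $1\pm\varepsilon$. This has probability at least $1-\delta$ for a sketch with at least $(n^2+n)/(\delta\varepsilon^2)$ rows. The proof compares the step directly with the error. It needs no assumption on the angles between rows and removes the threshold factor from the rate. For their two-row algorithm (CS-2GSK), we show that convergence can fail under the published hypothesis, and that it holds for such sketches when the sketched matrix has two or more nonzero rows, no two of them parallel.

**Keywords.** Kaczmarz, count sketch, greedy block selection

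## 1. Introduction

This paper concerns the consistent linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full column rank, so that the solution $x_\star$ is unique. Each step of the Kaczmarz method [1] projects the iterate onto the hyperplane of one equation:

$$x_{k+1}=x_k+\frac{b^{(i)}-A^{(i)}x_k}{\|A^{(i)}\|_2^2}(A^{(i)})^T .$$

In 2018, Bai and Wu [2] chose this equation by a greedy randomized rule. In 2020, Liu and Gu [3] used two greedy rows per step, and Niu and Zheng [4] used all rows whose weighted residual passes a threshold. Zhang and Li [5, 6] analyzed block rules based on unweighted residuals.

Clarkson and Woodruff [7] showed that the count sketch [8] nearly preserves norms on a subspace, and second moment proofs were given in [9, 10]. In 2021, Zhang and Li [11] applied this sketch before a greedy Kaczmarz iteration. In 2023, Wang and Zhang [12] proposed the CS-2GSK and BCSK algorithms. Their main result [12, Theorem 4.2] assumes that no two rows of $A$ are orthogonal. It states that BCSK, with threshold $\alpha\in(0,1]$ and blocks $\tau_q$, converges to $x_\star$ and satisfies

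$$\|x_{k+1}-x_\star\|_2^2\le\prod_{q=0}^k\Big(1-\frac{\alpha\,c\,|\tau_q|}{m-|\tau_{q-1}|}\Big)\|x_0-x_\star\|_2^2,\qquad c=\frac{(1-\varepsilon)^2\lambda_{\min}(A^TA)}{(1+\varepsilon)^2\sigma_{\max}^2(A)}. \tag{2}$$

It is implicit there that the sketch has distortion at most $\varepsilon$, in the sense of (3) below.

The proof in [12], like the block proofs in [5, 6], writes an error recursion with a pseudoinverse, bounds the singular values of that pseudoinverse, and estimates each selected residual by the threshold. It then passes from the largest residual to the whole residual. Here we replace these steps by one observation: *the image of the step under the sketched matrix contains the largest entries of the image of the error.* The step is therefore long compared with the error, and the Pythagorean theorem gives the decrease. We obtain (2) with $\alpha$ replaced by $1$, with $m$ replaced by the sketch size when that is smaller, and without the assumption on orthogonal rows.

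The individual ingredients are known. That the largest entries of a vector carry at least their share of its squared norm is standard in gradient compression [13], also for vectors of restricted support [14, Lemma 3]. The closest use of it that we know is by Li, Shen, Shao and Yin [15, Lemma 3.2], for an unsketched tensor method that projects onto one surrogate hyperplane. Exploiting the zero residual left by the previous step is an idea found in [2]. Our contribution is the shorter route from these facts to (2) and the stronger bound that it gives.

Section 2 proves the property of the count sketch that we need. Section 3 treats CS-2GSK, whose analysis is omitted in [12]. Section 4 contains the main proof and does not depend on Section 3. Section 5 gives two examples on the hypotheses, and Section 6 concludes.

## 2. Preliminaries

We write $[d]=\{1,\dots,d\}$. A superscript $(i)$ selects the $i$th row or entry, and a subscript $\tau$ selects those indexed by the set $\tau$.

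**Definition 2.1** Let $h(1),\dots,h(m)$ be uniform on $[d]$ and let $s_1,\dots,s_m$ be uniform on $\{-1,1\}$, all independent. The count sketch $\mathbf S\in\mathbb R^{d\times m}$ has the entry $s_i$ in position $(h(i),i)$ for each $i$, and zeros elsewhere. We put $\widetilde A=\mathbf SA$ and $\widetilde b=\mathbf Sb$.

The next lemma and its second moment method are due to Meng and Mahoney [9] and Nelson and Nguyễn [10]. It is quoted without proof in [12]. We sum over pairs of rows, which avoids the separate diagonal and off-diagonal computations of [10].

**Lemma 2.2** Let $0<\varepsilon<1$, $\delta>0$ and $d\ge(n^2+n)/(\delta\varepsilon^2)$. With probability at least $1-\delta$,

$$(1-\varepsilon)\|Ax\|_2\le\|\widetilde Ax\|_2\le(1+\varepsilon)\|Ax\|_2\quad\text{for all }x\in\mathbb R^n. \tag{3}$$

**Proof.** Let the columns of $U\in\mathbb R^{m\times n}$ be an orthonormal basis of the range of $A$, and let $u_i^T$ be the rows of $U$. The matrix $\mathbf S^T\mathbf S$ has unit diagonal and off-diagonal entries $\xi_{ij}=s_is_j\mathbf 1_{\{h(i)=h(j)\}}$, so

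$$G:=U^T\mathbf S^T\mathbf SU-I=\sum_{i<j}\xi_{ij}\,(u_iu_j^T+u_ju_i^T).$$

We have $\mathbb E\,\xi_{ij}^2=1/d$. The product of the coefficients of two different pairs has mean zero, because some sign occurs in it exactly once. Hence

$$\mathbb E\|G\|_F^2=\frac2d\sum_{i<j}\big(\|u_i\|_2^2\|u_j\|_2^2+(u_i^Tu_j)^2\big)\le\frac{\|U\|_F^4+\|UU^T\|_F^2}{d}=\frac{n^2+n}{d}.$$

By Markov's inequality, $\|G\|_F\le\varepsilon$ with probability at least $1-\delta$. In that event, writing $Ax=Uy$ gives

$$\big|\,\|\widetilde Ax\|_2^2-\|Ax\|_2^2\,\big|=|y^TGy|\le\varepsilon\|Ax\|_2^2,$$

which implies (3). □

Sections 3 and 4 are deterministic and apply to every count sketch that satisfies (3) for a given $\varepsilon\in(0,1)$.

## 3. The count sketch two greedy subspace Kaczmarz algorithm

The first algorithm of [12] adds two Kaczmarz corrections at each step. It is defined when $\widetilde A$ has at least two nonzero rows.

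---

**Algorithm 1** The CS-2GSK algorithm

Given $x_0$, draw $\mathbf S$ and form $\widetilde A$ and $\widetilde b$. For $k=0,1,\dots$:

1. Put $r_k=\widetilde b-\widetilde Ax_k$.
2. Among the nonzero rows, let $i_k$ and $j_k$ have the largest and second largest weights $|r_k^{(i)}|/\|\widetilde A^{(i)}\|_2^2$.
3. Put $\displaystyle x_{k+1}=x_k+\sum_{i\in\{i_k,j_k\}}\frac{r_k^{(i)}}{\|\widetilde A^{(i)}\|_2^2}(\widetilde A^{(i)})^T$.

---

The estimate below is that of [12, Theorem 3.1], where the reader is referred to [3] for the argument. Our hypothesis for convergence differs from the published one, which is insufficient by **Example 5.1**.

**Theorem 3.1** Suppose that (3) holds and that $\widetilde A$ has at least two nonzero rows. Let $Q_i$ be the orthogonal projector onto the span of $(\widetilde A^{(i)})^T$, and put $P_k=Q_{i_k}-Q_{j_k}$. Then Algorithm 1 satisfies

$$\|x_{k+1}-x_\star\|_2^2\le\prod_{q=0}^k\big(1-\lambda_{\min}(P_qP_q^T)\big)\|x_0-x_\star\|_2^2 .$$

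If no two nonzero rows of $\widetilde A$ are parallel, then also $x_k\to x_\star$.

**Proof.** Put $e_k=x_\star-x_k$, so that $e_{k+1}=(I-Q_{i_k}-Q_{j_k})e_k$. Expanding the squares gives the classical identity $(I-Q_{i_k}-Q_{j_k})^2=I-P_k^2$ (see [16, Chapter I]). Thus the factors in the product are nonnegative, and

$$\|e_{k+1}\|_2^2=\|e_k\|_2^2-\|P_ke_k\|_2^2 .$$

This proves the estimate. Summing over $k$ also shows that $P_ke_k\to0$.

Let $\theta_k$ be the angle between the selected rows. Taking the component of $P_ke_k$ orthogonal to row $j_k$, we get

$$\|P_ke_k\|_2\ge\|Q_{i_k}e_k\|_2\sin\theta_k=\frac{|r_k^{(i_k)}|}{\|\widetilde A^{(i_k)}\|_2}\sin\theta_k .$$

There are finitely many nonzero rows, so if no two are parallel, $\sin\theta_k$ is bounded away from zero. Then the largest weight tends to zero, so $\widetilde Ae_k=r_k\to0$, and (3) gives $e_k\to0$. □

## 4. The block count sketch Kaczmarz algorithm

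The second algorithm of [12] solves at once all sketched equations whose residuals are close to the largest.

---

**Algorithm 2** The BCSK algorithm

Given $x_0$ and $\alpha\in(0,1]$, draw $\mathbf S$, form $\widetilde A$ and $\widetilde b$, and put $\tau_{-1}=\emptyset$. For $k=0,1,\dots$:

1. Put $r_k=\widetilde b-\widetilde Ax_k$, and stop if $r_k=0$.
2. Put $\tau_k=\{\,j\in[d]:|r_k^{(j)}|^2\ge\alpha\max_{i\in[d]}|r_k^{(i)}|^2\,\}$.
3. Put $x_{k+1}=x_k+\widetilde A_{\tau_k}^\dagger(r_k)_{\tau_k}$.

---

The pseudoinverse returns the shortest solution of a consistent system. So step 3 says that $x_{k+1}$ is the orthogonal projection of $x_k$ onto the affine space $\{x:\widetilde A_{\tau_k}x=\widetilde b_{\tau_k}\}$, which contains $x_\star$.

**Remark 4.1** The listing in [12] prints $1\le j\le n$ in step 2 and the whole vector $r_k$ in step 3. We follow the proof given there, which uses all rows and the restricted residual. We also make the stop explicit, since after $r_k=0$ the iterate would not move and the denominators in (2) could vanish. The listing allows $\alpha=0$ as well. In that case $\tau_0=[d]$, and (3) gives $x_1=x_\star$.

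**Theorem 4.2** Let (1) be consistent with $A$ of full column rank, and let $\alpha\in(0,1]$. Suppose that the count sketch satisfies (3), which has probability at least $1-\delta$ when $d\ge(n^2+n)/(\delta\varepsilon^2)$. Then, for every $x_0$, Algorithm 2 stops at $x_\star$ or converges to $x_\star$. With $\mu=\min\{d,m\}$ and $c$ as in (2), every computed iterate satisfies

$$\|x_{k+1}-x_\star\|_2^2\le\prod_{q=0}^k\Big(1-\frac{c\,|\tau_q|}{\mu-|\tau_{q-1}|}\Big)\|x_0-x_\star\|_2^2 . \tag{4}$$

In particular, (2) holds.

**Proof.** Put $e=x_\star-x_k$, so that $r_k=\widetilde Ae$. By (3), the algorithm stops only if $e=0$. Otherwise let $p=x_{k+1}-x_k$, and let $N$ be the number of nonzero entries of $\widetilde Ae$.

Since $x_{k+1}$ solves the equations in $\tau_k$, the vectors $\widetilde Ap$ and $\widetilde Ae$ agree on $\tau_k$. These positions hold the $|\tau_k|$ largest in modulus of the $N$ nonzero entries of $\widetilde Ae$. This gives the middle inequality in

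$$(1+\varepsilon)^2\sigma_{\max}^2(A)\|p\|_2^2\ \ge\ \|\widetilde Ap\|_2^2\ \ge\ \frac{|\tau_k|}{N}\|\widetilde Ae\|_2^2\ \ge\ \frac{|\tau_k|}{N}(1-\varepsilon)^2\lambda_{\min}(A^TA)\|e\|_2^2,$$

and (3) gives the outer two. By the Pythagorean theorem,

$$\|x_{k+1}-x_\star\|_2^2=\|e\|_2^2-\|p\|_2^2\le\Big(1-\frac{c\,|\tau_k|}{N}\Big)\|x_k-x_\star\|_2^2 . \tag{5}$$

As $\mathbf S$ has $d$ rows and $m$ nonzero entries, $\widetilde A$ has at most $\mu$ nonzero rows. The rows in $\tau_{k-1}$ are among them, because their residuals were nonzero at $x_{k-1}$. At $x_k$ their residuals are zero, as are those of the zero rows. Hence

$$1\le|\tau_k|\le N\le\mu-|\tau_{k-1}| .$$

Since $0<c\le1$, every factor in (4) lies in $[0,\,1-c/\mu]$. Iterating (5) now gives (4) and convergence. Finally, each factor in (4) is at most the corresponding factor in (2), because $\alpha\le1$ and $\mu\le m$. □

**Remark 4.3** The proof of (4) uses only that $\tau_k$ is a nonempty set of largest nonzero residuals, so it covers every selection rule with this property. When $d\le m$, the decrease guaranteed by each factor of (4) is at least $m/(\alpha d)$ times that guaranteed by (2).

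## 5. Examples

The following two exact examples concern the hypotheses of Theorems 3.1 and 4.2.

**Example 5.1** We show that CS-2GSK can fail to converge when no two rows of $A$ are orthogonal, contrary to [12, Theorem 3.1]. Let $m\ge n+1$, and let $f_1,\dots,f_n$ be the coordinate vectors of $\mathbb R^n$. Let $A$ consist of the *short* rows $2^{-i}f_1^T$ for $1\le i\le m-n+1$, followed by the *long* rows $(f_1+f_j)^T$ for $2\le j\le n$. Then $A$ has full column rank, and any two rows have positive inner product.

Suppose that the error is $\pm f_1$. A row of $\widetilde A$ that is a nonempty signed sum of short rows equals $tf_1^T$ with $0<|t|<1$, so its weight is $1/|t|>1$. A row of $\widetilde A$ that involves a long row has an entry $\pm1$, so its norm is at least $1$ and its weight is at most $1$.

With probability at least $1-(2n-1)/d$, the values $h(1)$ and $h(2)$ differ from each other and from the values of $h$ on the long rows. Then $\widetilde A$ has at least two rows of the first kind. Both selected rows are therefore parallel to $f_1$, and the step reverses the sign of the error. From $x_0=x_\star+f_1$ we get

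$$x_k=x_\star+(-1)^kf_1\quad\text{for all }k.$$

For $d$ as in Lemma 2.2, this failure and (3) occur together with probability at least $1-2\delta$.

**Example 5.2** Theorem 4.2 needs a condition on the sketch. Let $n\ge2$ and fix a sketch for which $h$ is constant. It occurs with positive probability, and $\widetilde A$ has rank at most one. If $x_0-x_\star$ is a nonzero vector in the kernel of $\widetilde A$, then $r_0=0$ and BCSK never leaves $x_0$. So the convergence statement of [12] must be read on an event such as (3).

## 6. Conclusion

For a consistent system of full column rank and a count sketch satisfying (3), the convergence of BCSK follows from one comparison of the step with the error, the Pythagorean theorem, and a count of nonzero residuals. Condition (3) itself follows, with probability at least $1-\delta$ at the stated sketch size, from one second moment computation. The resulting bound (4) implies the published bound (2). For CS-2GSK the published estimate is valid, but convergence needs a different hypothesis, such as the absence of parallel nonzero rows in the sketched matrix.

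## References

[1] Kaczmarz S. Angenäherte Auflösung von Systemen linearer Gleichungen. Bull. Int. Acad. Pol. Sci. Lett. A, 1937, 35: 355-357.

[2] Bai Z Z, Wu W T. On greedy randomized Kaczmarz method for solving large sparse linear systems. SIAM Journal on Scientific Computing, 2018, 40(1): A592-A606.

[3] Liu Y, Gu C. Two greedy subspace Kaczmarz algorithm for image reconstruction. IAENG International Journal of Applied Mathematics, 2020, 50(4).

[4] Niu Y Q, Zheng B. A greedy block Kaczmarz algorithm for solving large-scale linear systems. Applied Mathematics Letters, 2020, 104: 106294.

[5] Zhang Y, Li H. Greedy Motzkin-Kaczmarz methods for solving linear systems. arXiv:2011.06687, 2020.

[6] Zhang Y, Li H. Block sampling Kaczmarz-Motzkin methods for consistent linear systems. arXiv:2011.06688, 2020.

[7] Clarkson K L, Woodruff D P. Low rank approximation and regression in input sparsity time. arXiv:1207.6365, 2012.

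[8] Charikar M, Chen K, Farach-Colton M. Finding frequent items in data streams. Automata, Languages and Programming, Springer, 2002: 693-703.

[9] Meng X, Mahoney M W. Low-distortion subspace embeddings in input-sparsity time and applications to robust linear regression. Proceedings of the 45th ACM Symposium on Theory of Computing, 2013: 91-100.

[10] Nelson J, Nguyễn H L. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. arXiv:1211.1002, 2012.

[11] Zhang Y, Li H. A count sketch maximal weighted residual Kaczmarz method for solving highly overdetermined linear systems. Applied Mathematics and Computation, 2021, 410: 126486.

[12] Wang Y, Zhang P. Two count sketch Kaczmarz algorithms for linear systems. Fuzzy Systems and Data Mining IX, 2023. doi:10.3233/FAIA231071.

[13] Stich S U, Cordonnier J B, Jaggi M. Sparsified SGD with memory. arXiv:1809.07599, 2018.

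[14] Richtárik P, Gasanov E, Burlachenko K. Error feedback shines when features are rare. arXiv:2305.15264, 2023.

[15] Li Y, Shen H, Shao X, Yin J F. Greedy residual Kaczmarz methods for tensor linear systems under the t-product. arXiv:2612.34963, 2026.

[16] Kato T. Perturbation Theory for Linear Operators. Springer, 1966.
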